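# BEST CONSTANTS FOR APPROXIMATE FIXED POINTS OF $\epsilon$-CONTRACTIVE MULTIVALUED MAPPINGS IN NORMED SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multivalued self-mapping $T$ of a convex set is $\epsilon$-contractive with constant $L\in(0,1)$ if $\rho(Tx,Ty)\le L\|x-y\|+\epsilon$, where $\rho$ is the Hausdorff distance. We find the least $\kappa$ such that $\inf_x\operatorname{dist}(x,Tx)\le\kappa\epsilon$ holds in all normed spaces. For arbitrary values it is the elementary constant $\frac1{1-L}$. For convex values it is $\frac{2-L}{2(1-L)}$. For compact convex values, and also for single-valued mappings, it is $\frac1L\ln\frac1{1-L}$. On closed convex subsets of Hilbert spaces, convex values alone give $\kappa\le 6/\sqrt{1-L}$; whether this last order is optimal is left open. An application to equilibrium problems is given.

**Key Words and Phrases:** Multivalued mapping, $\epsilon$-contractive mapping, approximate fixed point, minimal displacement, equilibrium problem.

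**2020 Mathematics Subject Classification:** 47H10, 47H04, 47H09, 47J20.

## 1. Introduction

Let $C$ be a nonempty convex subset of a real normed space $X$, let $\epsilon>0$ and $L\in(0,1)$. A mapping $T:C\to2^C$ with nonempty values is called *$\epsilon$-contractive* with constant $L$ if

$$\rho(Tx,Ty)\le L\|x-y\|+\epsilon,\quad\forall x,y\in C.\tag{1.1}$$

Anh, Hong and Gibali [3] use this notion to analyse an inexact projection method for bilevel equilibrium problems. Their proof rests on a lemma of Anh and Tu [4], by which a step along an approximate diagonal subdifferential satisfies an inequality of the form (1.1). Such mappings need not have fixed points. We study how close they must come to having one:

$$\text{Find the least }\kappa\text{ such that }\ \delta(T):=\inf_{x\in C}\operatorname{dist}(x,Tx)\le\kappa\epsilon\ \text{ for all such }T.\tag{1.2}$$

The following cases and relatives of (1.2) have been treated before.

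*Successive approximations:* Nadler's iteration [13] gives points $x^{k+1}\in Tx^k$ with $\|x^{k+1}-x^k\|\le L\|x^k-x^{k-1}\|+\epsilon+o(1)$. Hence

$$\delta(T)\le\frac{\epsilon}{1-L}.\tag{1.3}$$

*Finite dimensional spaces:* Single-valued mappings satisfying (1.1) are known as roughly contractive. Phu [14] proved that $\delta(T)\le\frac12J_s(X)\epsilon\le\epsilon$ when $C$ is closed and $\dim X<\infty$, where $J_s(X)$ is the self-Jung constant.

*Single-valued mappings in Hilbert spaces:* A bound of order $\epsilon/\sqrt{1-L}$ can be extracted from extension theorems of Kirszbraun type [12]. This does not carry over directly to multivalued mappings, because in infinite dimensions there is no Lipschitz way to select a point from each convex set [15].

*Other moduli of continuity:* Goebel [10] found the optimal bound $(1-1/k)\operatorname{diam}C$ for $k$-Lipschitz mappings, $k\ge1$. Bravo, Cominetti and Lee [7] reach it by Halpern iterations. Kirk [11] and Barroso [5] studied Hölder mappings, and [11] also treats the condition $\|Tx-Ty\|\le\max\{\|x-y\|,h\}$.

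We solve (1.2) in the class of all normed spaces for each of the usual types of values. The best constants are

$$\underbrace{\frac1{1-L}}_{\text{arbitrary values}},\qquad\underbrace{\frac{2-L}{2(1-L)}}_{\text{convex values}},\qquad\underbrace{\frac1L\ln\frac1{1-L}}_{\text{compact convex values}}.\tag{1.4}$$

The first is elementary, and to our knowledge the other two are new. Thus convexity of the values improves (1.3) only by a factor tending to $2$, while compactness together with convexity makes the bound logarithmic. The second constant is shown to be optimal by mappings with unbounded closed convex values in $\ell_1$. The third is optimal already for single-valued mappings of a bounded closed convex set in a renorming of $\ell_1$.

The mappings in [3] act in a Hilbert space and have convex values that need not be compact. For this class we prove $\delta(T)\le6\epsilon/\sqrt{1-L}$, a bound that fails in general Banach spaces by (1.4). We do not know whether its exponent is optimal.

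Section 2 fixes notation and contains two lemmas. The upper bounds are proved in Section 3 and applied in Section 4. Section 5 gives the examples showing that the constants (1.4) cannot be lowered.

## 2. Preliminaries

For nonempty sets $A,B\subset X$ we write

$$\rho(A,B)=\max\Big\{\sup_{a\in A}\operatorname{dist}(a,B),\ \sup_{b\in B}\operatorname{dist}(b,A)\Big\},$$

and $T(A)=\bigcup_{x\in A}Tx$. The letter $\mathcal H$ denotes a real Hilbert space, and $Pr_C$ is the metric projection onto a closed convex set $C\subset\mathcal H$. We put $\eta=1-L$. We often use that $\operatorname{dist}(\cdot,B)$ is a convex function when $B$ is convex.

All our upper bounds are continuous in $\epsilon$. After an arbitrarily small increase of $\epsilon$, we may therefore assume in their proofs that

$$\forall x,y\in C,\ \forall p\in Tx,\ \exists p'\in Ty:\quad\|p'-p\|\le L\|x-y\|+\epsilon.\tag{2.1}$$

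For a nonempty bounded set $A$, let

$$\chi(A)=\inf\Big\{\sup_{a\in A}\operatorname{dist}(a,F):\ F\subset A\text{ is finite and nonempty}\Big\}.$$

The infimum is unchanged if $F$ ranges over the nonempty compact subsets of $A$.

**Lemma 2.1.** *Let $A$ be nonempty and bounded. Then:*

(a) $\chi(\operatorname{conv}A)\le\chi(A)$;

(b) $\chi(P+\theta A)\le\theta\chi(A)$ *for every nonempty compact set $P$ and every $\theta>0$;*

(c) $\chi(T(A))\le L\chi(A)+\epsilon$ *if $A\subset C$ and $T$ has compact values and satisfies* (1.1).

*Proof.* Let $F\subset A$ be finite, with every point of $A$ within distance $r$ of $F$. Then $\operatorname{conv}F$, $P+\theta F$ and $T(F)$ are compact subsets of the three sets in question. They approximate those sets within $r$, $\theta r$ and $Lr+\epsilon$, respectively. □

The second lemma lets us define examples on dense subsets only.

**Lemma 2.2.** *Let $Q$ be dense in $C$. Suppose that $T:Q\to2^C$ satisfies* (1.1) *on $Q$ and that $\operatorname{dist}(x,Tx)\ge\kappa\epsilon$ for all $x\in Q$. Then for every $\sigma>0$ there is an $(\epsilon+2\sigma)$-contractive mapping $\tilde T:C\to2^C$ with constant $L$, all of whose values are values of $T$, such that $\delta(\tilde T)\ge\kappa\epsilon-\sigma$.*

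*Proof.* For $x\in C$ choose $\hat x\in Q$ with $\|x-\hat x\|\le\sigma$, and set $\tilde Tx=T\hat x$. □

Finally, let $d$ be a pseudometric on $\mathbb Z$ and let $\lambda,\lambda'$ be finitely supported probability vectors. Denote by $W_d(\lambda,\lambda')$ the minimum of $\mathbb E\,d(I,J)$ over all couplings $(I,J)$ of $\lambda$ and $\lambda'$. The Kantorovich–Rubinstein formula [17] states that

$$W_d(\lambda,\lambda')=\sup\Big\{\sum_j(\lambda_j-\lambda'_j)\psi(j):\ \psi(0)=0,\ |\psi(i)-\psi(j)|\le d(i,j)\ \ \forall i,j\Big\}.\tag{2.2}$$

In particular, $W_d$ is a pseudometric.

## 3. Main results

We begin with convex values. The idea is to run $N$ of Nadler's sequences in turn and to evaluate $T$ at their average.

**Theorem 3.1.** *Let $C$ be a nonempty convex subset of a normed space, and let $T:C\to2^C$ be $\epsilon$-contractive with constant $L$ and have convex values. Then*

$$\delta(T)\le\frac{2-L}{2(1-L)}\,\epsilon.$$

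*Proof.* Fix $N\ge1$, $x^0\in C$ and $p^0\in Tx^0$. Put $x^k=x^0$ and $p^k=p^0$ for $-N<k<0$. Using (2.1), define for $k\ge0$

$$\begin{cases}x^{k+1}=\frac1N\sum_{i=0}^{N-1}p^{k-i},\\ p^{k+1}\in Tx^{k+1},\quad\|p^{k+1}-p^{k+1-N}\|\le L\|x^{k+1}-x^{k+1-N}\|+\epsilon.\end{cases}$$

For $k\ge1$ let $a_k=\|p^k-p^{k-N}\|$, so that $\|x^{k+1}-x^k\|=a_k/N$. Then

$$a_{k+1}\le\epsilon+\frac LN\sum_{i=0}^{N-1}a_{k-i},\quad\forall k\ge N.$$

Hence $\{a_k\}$ is bounded by $\max\{a_1,\dots,a_N,\epsilon/\eta\}$, and $\limsup_k a_k\le\epsilon/\eta$. Since $Tx^{k+1}$ is convex,

$$\operatorname{dist}(x^{k+1},Tx^{k+1})\le\frac1N\sum_{i=0}^{N-1}\operatorname{dist}(p^{k-i},Tx^{k+1})\le\epsilon+\frac LN\sum_{i=0}^{N-1}\|x^{k+1}-x^{k-i}\|.$$

The upper limit of $\|x^{k+1}-x^{k-i}\|$ is at most $(i+1)\epsilon/(N\eta)$. Therefore

$$\delta(T)\le\epsilon+\frac{N+1}{2N}\cdot\frac{L\epsilon}{\eta},$$

and it remains to let $N\to\infty$. □

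For compact values we combine Darbo's reduction of a measure of noncompactness [8] with a sequence of increasingly strong anchors. A similar use of anchors appears in the recursive regularization of Allen-Zhu [1].

**Theorem 3.2.** *Let $C$ be a nonempty convex subset of a normed space, and let $T:C\to2^C$ be $\epsilon$-contractive with constant $L$ and have compact convex values. Then*

$$\delta(T)\le\frac\epsilon L\ln\frac1{1-L}.$$

*Proof.* Fix $N\ge1$, $\sigma>0$ and an arbitrary selection $s(x)\in Tx$. Put

$$\theta_j=\frac{N+1-j}N\quad(1\le j\le N+1),\qquad r_j=\frac\epsilon{1-\theta_jL}+\sigma.$$

Choose $x^0\in C$ and $R_0$ such that $Tx^0$ lies in the closed ball $B(x^0,R_0)$. By (1.1), the bounded convex set $Y_0=C\cap B(x^0,(R_0+\epsilon)/\eta)$ satisfies $T(Y_0)\subset Y_0$.

*Step 1.* There are nonempty convex sets $Y_0\supset Y_1\supset\dots\supset Y_N$ and nonempty finite sets $Z_1,\dots,Z_N\subset C$ with the following properties. If

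$$K_j=\operatorname{conv}s(Z_j),\qquad P_j=\frac1N\sum_{i<j}K_i\quad(P_1=\{0\}),\qquad A_j=P_j+\theta_jY_j,$$

then $K_j\subset Y_j$, $T(A_j)\subset Y_j$, and

$$\forall x\in A_j,\ \exists z\in Z_j:\quad L\|x-z\|+\epsilon<r_j.\tag{3.1}$$

*Proof of Step 1.* Note that $P_j+\theta_jY\subset C$ for every $Y\subset C$, by convexity. Suppose that the sets with indices less than $j$ have been chosen, and that

$$T(P_j+\theta_jY_{j-1})\subset Y_{j-1}.\tag{3.2}$$

This holds for $j=1$. Define

$$Y^{(0)}=Y_{j-1},\qquad Y^{(m+1)}=\operatorname{conv}T(P_j+\theta_jY^{(m)}).$$

By (3.2) and induction, these sets decrease. Lemma 2.1 gives $\chi(Y^{(m+1)})\le\theta_jL\chi(Y^{(m)})+\epsilon$. Hence $\theta_jL\chi(Y^{(m)})+\epsilon<r_j$ for some $m$.

By Lemma 2.1(b), the set $P_j+\theta_jY^{(m)}$ has a finite subset $Z_j$ such that each of its points $x$ satisfies $L\|x-z\|+\epsilon<r_j$ for some $z\in Z_j$. Take $Y_j=Y^{(m+1)}$. Then $K_j\subset Y_j$. Since $A_j\subset P_j+\theta_jY^{(m)}$, we also have (3.1) and $T(A_j)\subset Y_j$. Finally,

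$$P_{j+1}+\theta_{j+1}Y_j=P_j+\tfrac1NK_j+\theta_{j+1}Y_j\subset A_j,\tag{3.3}$$

which gives (3.2) for $j+1$.

*Step 2.* There is $x\in C$ with $\operatorname{dist}(x,Tx)\le\frac1N\sum_{j=1}^Nr_j$.

*Proof of Step 2.* By (3.3), the polytope $P=P_{N+1}$ satisfies $P\subset A_N\subset\dots\subset A_1$. For $x\in P$ put

$$\varphi_{j,z}(x)=\max\{0,\ r_j-\epsilon-L\|x-z\|\},\qquad g_j(x)=\frac{\sum_{z\in Z_j}\varphi_{j,z}(x)s(z)}{\sum_{z\in Z_j}\varphi_{j,z}(x)}.$$

By (3.1), $g_j:P\to K_j$ is well defined and continuous. If $\varphi_{j,z}(x)>0$, then $\operatorname{dist}(s(z),Tx)<r_j$. Since $Tx$ is convex, $\operatorname{dist}(g_j(x),Tx)\le r_j$.

The mapping $\frac1N\sum_jg_j$ sends $P$ into itself, so it has a fixed point $x$ by Brouwer's theorem. Using the convexity of $Tx$ once more, we obtain the assertion of Step 2.

Letting $\sigma\to0$ and $N\to\infty$ gives

$$\delta(T)\le\int_0^1\frac{\epsilon\,d\theta}{1-\theta L}=\frac\epsilon L\ln\frac1{1-L}.\qquad\square$$

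In a Hilbert space the order $1/(1-L)$ can be improved without compactness. We work with random points of the graph of $T$ and reduce their variance slowly. The Hilbert structure enters through the variance identity, as in the proofs of Kirszbraun-type theorems [12].

**Theorem 3.3.** *Let $C$ be a nonempty closed convex subset of $\mathcal H$, and let $T:C\to2^C$ be $\epsilon$-contractive with constant $L$ and have convex values. Then*

$$\delta(T)\le\frac{6\epsilon}{\sqrt{1-L}}.$$

*Proof.* The mapping $T\circ Pr_C$ satisfies (1.1) on $\mathcal H$, and $\|Pr_C(x)-p\|\le\|x-p\|$ for $p\in C$. Hence $\delta(T)\le\delta(T\circ Pr_C)$, and we may assume that $C=\mathcal H$.

Call a pair $(U,P)$ of $\mathcal H$-valued random variables on a finite probability space *admissible* if $P\in TU$. For such a pair and $s>0$, write

$$a=\mathbb EU,\quad b=\mathbb EP,\quad q=b-a,\quad V=\mathbb E\|U-a\|^2,\quad N_s=\Big(\|q\|^2+\frac V{s^2}\Big)^{1/2}.$$

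Let $D(s)$ be the infimum of $N_s$ over all admissible pairs. The function $D$ is nonincreasing. By the convexity of $Ta$,

$$\operatorname{dist}(a,Ta)\le\|q\|+\mathbb E\operatorname{dist}(P,Ta)\le\|q\|+\sqrt V+\epsilon.$$

The Cauchy–Schwarz inequality then gives

$$\delta(T)\le\epsilon+\sqrt{1+s^2}\,D(s).\tag{3.4}$$

*Step 1.* Let $s>0$ and $\mu=1/(s+1)$. For every admissible pair there is $r\ge0$ such that

$$D(s)^2\le r^2+\mu^2V,\qquad\Big(1+\frac\eta\mu\Big)r^2\le\|q\|^2+\mu^3V+2\epsilon r.\tag{3.5}$$

*Proof of Step 1.* Put $\theta=1-\mu=s\mu$. For $y\in\mathcal H$ let $U_y=y+\theta(U-a)$. By (2.1), choose $P_y\in TU_y$ with $\|P_y-P\|\le L\|U_y-U\|+\epsilon$. Since $U_y-U=(y-a)-\mu(U-a)$, we have

$$\|\mathbb EP_y-b\|\le\epsilon+L\big(\|y-a\|^2+\mu^2V\big)^{1/2}.$$

Define $u_{-1}=0$ and, for $k\ge0$,

$$y_k=b+\theta u_{k-1},\qquad u_k=\mathbb EP_{y_k}-b.$$

Then

$$\|u_k\|\le\epsilon+L\big((\|q\|+\theta\|u_{k-1}\|)^2+\mu^2V\big)^{1/2}.\tag{3.6}$$

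As $\theta L<1$, the sequence $\{u_k\}$ is bounded. Set $r=\mu\limsup_k\|u_k\|$.

Let $K$ be uniformly distributed on $\{0,\dots,n-1\}$ and independent of the original probability space. The pair $(U_{y_K},P_{y_K})$ is admissible. Denote its parameters by $q'$ and $V'$. Replacing $u_{K-1}$ by $u_K$ changes first and second moments by $O(1/n)$. Hence

$$q'=\mu\,\mathbb Eu_K+O(1/n),\qquad V'=\theta^2\big(V+\mathbb E\|u_K\|^2-\|\mathbb Eu_K\|^2\big)+O(1/n).$$

Since $\theta/s=\mu$, it follows that

$$D(s)^2\le\|q'\|^2+\frac{V'}{s^2}=\mu^2\mathbb E\|u_K\|^2+\mu^2V+O(1/n).$$

Letting $n\to\infty$ gives the first inequality in (3.5).

Next, put $M=\|q\|^2+\mu^3V$. We multiply (3.6) by $\mu$, pass to the upper limit, and use $(\mu\|q\|+\theta r)^2\le\mu\|q\|^2+\theta r^2$. This yields

$$r\le\mu\epsilon+L(\theta r^2+\mu M)^{1/2}.$$

Multiplying by $2r$ and using $2r\sqrt t\le r^2+t$, we get $2r^2\le2\mu\epsilon r+L\big((2-\mu)r^2+\mu M\big)$. Equivalently,

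$$\Big(L+\frac{2\eta}\mu\Big)r^2\le LM+2\epsilon r.$$

Since $L+\eta/\mu\ge1$, the second inequality in (3.5) follows.

In the next two steps we write $R=(r^2+\mu^2V)^{1/2}$, so that $R\ge D(s)$ and $R\ge r$.

*Step 2.* $D(s)\le D(s+\frac12)+2\epsilon$ for all $s>0$.

*Proof of Step 2.* We have $\mu^2+\mu^3=\frac{s+2}{(s+1)^3}\le(s+\frac12)^{-2}$. Hence (3.5) gives $R^2\le N_{s+1/2}^2+2\epsilon R$, and so $R\le N_{s+1/2}+2\epsilon$. Now take the infimum over admissible pairs.

*Step 3.* $D(s_*)\le2\epsilon/\sqrt\eta$ for $s_*=\eta^{-1/2}-1$.

*Proof of Step 3.* For $s=s_*$ we have $\mu=\sqrt\eta$, and $\mu^2+2\mu^3\le\mu^2/(1-\mu)^2=s_*^{-2}$. Thus (3.5) gives

$$(1+\mu)R^2-2\epsilon R\le\|q\|^2+(\mu^2+2\mu^3)V\le N_{s_*}^2.$$

Suppose that $D(s_*)>2\epsilon/\mu$. The left-hand side is increasing in $R$ on $[D(s_*),\infty)$, so we may replace $R$ by $D(s_*)$. Taking the infimum on the right gives $\mu D(s_*)^2\le2\epsilon D(s_*)$, a contradiction.

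To finish, apply Step 2 exactly $\lceil2s_*\rceil$ times. For every $s>0$,

$$D(s)\le D(s_*)+2\epsilon(2s_*+1)\le\frac{6\epsilon}{\sqrt\eta}-2\epsilon.$$

Letting $s\to0$ in (3.4) proves the theorem. □

## 4. Applications

Let $C\subset\mathcal H$ be nonempty, closed and convex, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. For $\tau\ge0$, the approximate diagonal subdifferential of $f$ is the convex set

$$\partial_2^\tau f(x,x)=\{u\in\mathcal H:\ f(x,y)+\tau\ge\langle u,y-x\rangle\ \ \forall y\in C\}.$$

The contraction property used in [3, 4] yields approximate equilibria by itself, with no separate assumption of monotonicity or continuity on $f$.

**Corollary 4.1.** *Let $\gamma>0$. Suppose that $S(x)=x-\gamma\partial_2^\tau f(x,x)$ has nonempty values and satisfies* (1.1) *on $C$. If*

$$r>\frac\epsilon\gamma\min\Big\{\frac{2-L}{2(1-L)},\ \frac6{\sqrt{1-L}}\Big\},$$

*then there is $\bar x\in C$ such that*

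$$f(\bar x,y)\ge-\tau-r\|y-\bar x\|,\quad\forall y\in C.$$

*Proof.* Apply Theorems 3.1 and 3.3 to $S\circ Pr_C$ on $\mathcal H$. We obtain $z\in\mathcal H$, $\bar x=Pr_C(z)$ and $u\in\partial_2^\tau f(\bar x,\bar x)$ such that $e=z-\bar x+\gamma u$ has norm less than $\gamma r$. For $y\in C$,

$$\gamma\langle u,y-\bar x\rangle=\langle e,y-\bar x\rangle-\langle z-\bar x,y-\bar x\rangle\ge-\gamma r\|y-\bar x\|.\qquad\square$$

On bounded sets the theorems also apply to the limiting case $L=1$.

**Corollary 4.2.** *Let $C$ be a convex subset of a normed space with finite diameter $\Delta>\epsilon$. Let $T:C\to2^C$ have nonempty convex values and satisfy $\rho(Tx,Ty)\le\|x-y\|+\epsilon$. Then $\delta(T)\le\sqrt{2\epsilon\Delta}$. If $C$ is a closed subset of $\mathcal H$, then also $\delta(T)\le7\epsilon^{2/3}\Delta^{1/3}$.*

*Proof.* Fix $x^0\in C$. The mapping $T_Lx=L\,Tx+\eta x^0$ is $L\epsilon$-contractive with constant $L$, and $\delta(T)\le\delta(T_L)+\eta\Delta$. Theorem 3.1 gives $\delta(T_L)\le\epsilon/(2\eta)$, and we take $\eta=\sqrt{\epsilon/(2\Delta)}$. In the Hilbert case we use Theorem 3.3 with $\eta=(\epsilon/\Delta)^{2/3}$. □

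## 5. Extremal examples

We now show that the constants (1.4) are optimal for every $L\in(0,1)$.

**Example 5.1** (arbitrary values). Let $C=\mathbb R$, $A=\epsilon/\eta$ and $Tx=\{y:|y-x|\ge A\}$. Then

$$\rho(Tx,Ty)\le\min\{|x-y|,A\}\le L|x-y|+\eta A,$$

and $\delta(T)=A$. Hence (1.3) is attained.

**Example 5.2** (convex values). We build a weighted tree in $\ell_1$ by the standard embedding (see [9]). Let $e_0,e_1,\dots$ be the unit vectors and let $A=\epsilon/\eta$.

For each $k\ge1$ choose an integer $\pi(k)\in[0,k)$ and a rational probability vector $\lambda^k$ supported in $[0,k)$. Do this so that every pair consisting of a nonnegative integer and a finitely supported rational probability vector occurs as some $(\pi(k),\lambda^k)$. This is possible because there are countably many pairs and each is allowed for all large $k$.

Put $y^0=0$, $l_0=A$, $w^0=Ae_0$ and, for $k\ge1$,

$$y^k=\sum_j\lambda^k_jw^j,\qquad l_k=\epsilon+L\|y^k-y^{\pi(k)}\|,\qquad w^k=w^{\pi(k)}+l_ke_k.$$

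Call $k,\pi(k),\pi(\pi(k)),\dots,0$ the *ancestors* of $k$. The $j$-th coordinate of $w^k$ is $l_j$ if $j$ is an ancestor of $k$, and zero otherwise. The vector $y^k$ is supported on coordinates less than $k$.

Let $Q$ be the set of rational convex combinations of the $w^k$, and let $C$ be its closure. For $x\in Q$ define

$$Tx=\overline{\operatorname{conv}}\{w^k:\ y^k=x\}.$$

If $y^k=x$ and $x'\in Q$, there is $k'$ with $\pi(k')=k$ and $y^{k'}=x'$. Then $\|w^{k'}-w^k\|=\epsilon+L\|x-x'\|$. Passing to closed convex hulls, we see that (1.1) holds on $Q$.

Fix $x=\sum_j\lambda_jw^j\in Q$, and let $J$ be a random index with law $\lambda$.

*Step 1.* $\operatorname{dist}(x,Tx)\ge\epsilon+L\,\mathbb E\|x-y^J\|$.

*Proof of Step 1.* Put $\psi(k)=0$ if $y^k=x$, and $\psi(k)=\epsilon+L\|x-y^k\|$ otherwise. Then $|\psi(k)-\psi(\pi(k))|\le l_k$ for $k\geq1$. So the sequence

$$\xi_0=0,\qquad\xi_k=\frac{\psi(k)-\psi(\pi(k))}{l_k}$$

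defines a functional of norm at most $1$ with $\langle\xi,w^k\rangle=\psi(k)-\psi(0)$. Consequently $\|x-p\|\ge\langle\xi,x-p\rangle=\mathbb E\psi(J)$ for every $p\in Tx$. If $\lambda_j>0$, then the $j$-th coordinate of $x$ is positive while that of $y^j$ is zero. Hence $y^J\ne x$, and Step 1 follows.

*Step 2.* $\mathbb E\|x-y^J\|\ge A/2$.

*Proof of Step 2.* Let $c_k$ be the probability that $k$ is an ancestor of $J$, so that $x=\sum_kc_kl_ke_k$. For an integer $t\ge0$, let $J_t$ be the largest ancestor of $J$ not exceeding $t$. Put

$$x_t=\sum_{k\le t}c_kl_ke_k,\qquad m_t=\mathbb E\|x_t-y^{J_t}\|,\qquad z_t=Lm_t+\eta\|x_t\|.$$

Also put $x_{-1}=0$, $m_{-1}=A/2$ and $z_{-1}=LA/2$. For $0\le j\le t$, the location of the support of $y^j$ gives

$$\|x_t-y^j\|=\|x_{t-1}-y^j\|+c_tl_t,\qquad\|x_t-y^j\|\ge\|x_t\|-\|x_{j-1}\|.\tag{5.1}$$

Let $t\ge1$. With probability $c_t$ we have $J_t=t$ and $J_{t-1}=\pi(t)$. Otherwise $J_t=J_{t-1}$. By the equality in (5.1),

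$$m_t\ge m_{t-1}+c_tl_t-c_t\|y^t-y^{\pi(t)}\|=m_{t-1}+c_tl_t-\frac{c_t(l_t-\epsilon)}L.$$

This is the same as

$$z_t-z_{t-1}\ge\epsilon c_t.\tag{5.2}$$

Inequality (5.2) also holds for $t=0$, because $c_0=1$ and $z_0=A=\epsilon+LA$.

We prove $m_t\ge A/2$ by induction. Let $t\ge0$, assume the claim for all smaller indices, and put $S=J_t-1<t$. Let $J'$ be an independent copy of $J_t$. Since $c_k\ge\mathbb P(J'=k)$, summation of (5.2) gives

$$\mathbb E(z_t-z_S)\ge\epsilon\,\mathbb P(J'\ge J_t)\ge\frac\epsilon2.$$

On the other hand, the induction hypothesis and the inequality in (5.1) give

$$\mathbb E(z_t-z_S)=Lm_t-L\,\mathbb Em_S+\eta\,\mathbb E(\|x_t\|-\|x_S\|)\le m_t-\frac{LA}2.$$

Thus $m_t\ge(\epsilon+LA)/2=A/2$. For large $t$ we have $x_t=x$ and $J_t=J$, which proves Step 2.

The two steps show that

$$\operatorname{dist}(x,Tx)\ge\epsilon+\frac{LA}2=\frac{2-L}{2(1-L)}\,\epsilon,\quad\forall x\in Q.$$

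By Lemma 2.2, the constant of Theorem 3.1 cannot be lowered, even for mappings with closed convex values on a closed convex subset of $\ell_1$.

**Example 5.3** (single values). The norm will be built from nested optimal transport problems. Bravo and Cominetti [6] used such nested problems to obtain sharp rates for the Krasnosel'skii–Mann iteration.

Let $C$ be the set of probability vectors in $\ell_1(\mathbb Z)$, and let $Q$ consist of the finitely supported rational ones. For each $k\in\mathbb Z$ choose $\lambda^k\in Q$ supported in $(-\infty,k)$, so that every element of $Q$ occurs. Define pseudometrics on $\mathbb Z$, all bounded by $1$, by

$$d_0(i,j)=\mathbf 1_{\{i\ne j\}},\qquad d_{n+1}(i,j)=W_{d_n}(\lambda^i,\lambda^j).$$

For $u\in\ell_1(\mathbb Z)$ let $|u|_n$ be the supremum of $\sum_ju_j\psi(j)$ over the functions $\psi$ allowed in (2.2) for $d=d_n$. Put

$$\|u\|=\Big|\sum_ju_j\Big|+\epsilon\sum_{n=0}^\infty L^n|u|_n.$$

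This norm is equivalent to the usual one, since $|u|_n\le\sum_j|u_j|$ and $|u|_0\ge\frac12\sum_{j\ne0}|u_j|$.

For $x\in Q$ choose $k$ with $\lambda^k=x$, and set $Tx=e_k$. By (2.2), $|Tx-Ty|_0\le1$ and $|Tx-Ty|_{n+1}=|x-y|_n$. Hence $\|Tx-Ty\|\le\epsilon+L\|x-y\|$ on $Q$. We claim that

$$|x-Tx|_n\ge\frac1{n+1},\quad\forall x\in Q,\ n\ge0.\tag{5.3}$$

Let $Tx=e_k$. Then $|x-Tx|_n=\sum_j\lambda^k_jd_n(j,k)$, which equals $1$ for $n=0$. Fix $n\ge1$. We construct step functions $F_m:[0,1)^m\to\mathbb Z$, $0\le m\le n+1$, with $F_0=k$, such that under Lebesgue measure

$$F_{m+1}(t_1,\dots,t_m,\cdot)\ \text{ has law }\ \lambda^{F_m(t_1,\dots,t_m)}.\tag{5.4}$$

Let $F_1$ be any step function with law $\lambda^k$. Suppose that $F_0,\dots,F_m$ are defined, where $1\le m\le n$. Given $t_1,\dots,t_m$, put

$$i=F_m(t_1,\dots,t_m),\qquad j=F_{m-1}(t_2,\dots,t_m).$$

By (5.4), the function $G=F_m(t_2,\dots,t_m,\cdot)$ has law $\lambda^j$. By subdividing the intervals on which $G$ is constant, we can choose a step function $G'$ such that $(G',G)$ is an optimal coupling of $\lambda^i$ and $\lambda^j$ for the cost $d_{n-m}$. Set $F_{m+1}(t_1,\dots,t_m,\cdot)=G'$. Only finitely many triples $(i,j,G)$ occur, and we make one choice for each, so $F_{m+1}$ is a step function. It satisfies (5.4), and

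$$\int_0^1d_{n-m}(G'(t),G(t))\,dt=d_{n-m+1}(i,j).\tag{5.5}$$

Now let $t_1,\dots,t_{n+1}$ be independent and uniformly distributed on $[0,1)$. By (5.5), the number

$$\mathbb E\,d_{n-m}\big(F_{m+1}(t_1,\dots,t_{m+1}),\,F_m(t_2,\dots,t_{m+1})\big)$$

is the same for $m=0,\dots,n$. For $m=0$ it equals $|x-Tx|_n$. By (5.4), $F_{n+1}(t_1,\dots,t_{n+1})<F_n(t_1,\dots,t_n)$ almost surely. Taking $m=n$, we obtain

$$\begin{aligned}|x-Tx|_n&=\mathbb P\big(F_{n+1}(t_1,\dots,t_{n+1})\ne F_n(t_2,\dots,t_{n+1})\big)\\&\ge\mathbb P\big(F_n(t_2,\dots,t_{n+1})\ge F_n(t_1,\dots,t_n)\big).\end{aligned}$$

The last probability concerns a sliding window process (see [2, 16]), and we bound it by the folklore device of closing the process into a cycle. Let $H_i=F_n(t_i,\dots,t_{i+n-1})$, with indices taken modulo $n+1$. These $n+1$ integers cannot decrease strictly all the way around the cycle. So at least one of the $n+1$ events $\{H_{i+1}\ge H_i\}$ occurs. These events have equal probabilities, and (5.3) follows.

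Summing (5.3), we get

$$\|x-Tx\|\ge\epsilon\sum_{n=0}^\infty\frac{L^n}{n+1}=\frac\epsilon L\ln\frac1{1-L},\quad\forall x\in Q.$$

By Lemma 2.2, the constant of Theorem 3.2 cannot be lowered, even for single-valued mappings of a bounded closed convex subset of a Banach space.

Table 1 lists rounded values of the four bounds for $\delta(T)/\epsilon$.

| $L$ | Arbitrary values (optimal) | Convex values (optimal) | Convex values in $\mathcal H$ (upper bound) | Compact convex values (optimal) |
|---|---|---|---|---|
| 0.9 | 10 | 5.5 | 19.0 | 2.56 |
| 0.99 | 100 | 50.5 | 60 | 4.65 |
| 0.999 | 1000 | 500.5 | 189.7 | 6.91 |
| 0.9999 | 10000 | 5000.5 | 600 | 9.21 |

TABLE 1. The constants of (1.3) and of Theorems 3.1, 3.3 and 3.2. Theorem 3.3 improves on Theorem 3.1 whenever $1-L\le1/144$.

## REFERENCES

[1] Z. Allen-Zhu, *How to make the gradients small stochastically: even faster convex and nonconvex SGD*, Adv. Neural Inf. Process. Syst., **31**(2018).

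[2] N. Alon, O.N. Feldheim, *A note on general sliding window processes*, arXiv:1402.1975.

[3] P.N. Anh, N.V. Hong, A. Gibali, *Inexact simultaneous projection method for solving bilevel equilibrium problems*, Fixed Point Theory, **24**(2023), no. 2, 487-506.

[4] P.N. Anh, H.P. Tu, *Subgradient projection methods extended to monotone bilevel equilibrium problems in Hilbert spaces*, Numer. Algorithms, DOI: 10.1007/s11075-020-00878-w.

[5] C.S. Barroso, *Hölder-contractive mappings, nonlinear extension problem and fixed point free results*, arXiv:2207.03057.

[6] M. Bravo, R. Cominetti, *Sharp convergence rates for averaged nonexpansive maps*, Israel J. Math., **227**(2018), 163-188.

[7] M. Bravo, R. Cominetti, J. Lee, *Minimax-optimal Halpern iterations for Lipschitz maps*, arXiv:2601.15996.

[8] G. Darbo, *Punti uniti in trasformazioni a codominio non compatto*, Rend. Sem. Mat. Univ. Padova, **24**(1955), 84-92.

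[9] A. Godard, *Tree metrics and their Lipschitz-free spaces*, Proc. Amer. Math. Soc., **138**(2010), 4311-4320.

[10] K. Goebel, *On the minimal displacement of points under Lipschitzian mappings*, Pacific J. Math., **45**(1973), 151-163.

[11] W.A. Kirk, *Hölder continuity and minimal displacement*, Numer. Funct. Anal. Optim., **19**(1998), 71-79.

[12] G.J. Minty, *On the extension of Lipschitz, Lipschitz-Hölder continuous, and monotone functions*, Bull. Amer. Math. Soc., **76**(1970), 334-339.

[13] S.B. Nadler, *Multi-valued contraction mappings*, Pacific J. Math., **30**(1969), 475-488.

[14] H.X. Phu, *Fixed-point properties of roughly contractive mappings*, Z. Anal. Anwend., **22**(2003), no. 3, 517-528.

[15] K. Przesławski, D. Yost, *Continuity properties of selectors and Michael's theorem*, Michigan Math. J., **36**(1989), 113-134.

[16] W.T. Trotter, P. Winkler, *Ramsey theory and sequences of random variables*, Combin. Probab. Comput., **7**(1998), 221-238.

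[17] C. Villani, *Topics in Optimal Transportation*, Amer. Math. Soc., Providence, 2003.
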